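# Sharp Budgets for the Joint Compatibility of Probability-Limited Monotonicity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability-limited monotonicity assumption allows a change of treatment to harm at most a fraction $\epsilon$ of subjects. This paper asks how far the budget $\epsilon$ must be enlarged so that several such assumptions, each compatible with the data, hold in one joint distribution of potential outcomes. We give a necessary and sufficient cycle condition for an enlargement to be valid for all data and at all scales. When all pairs among $d_X$ treatment levels are compared and the outcome has $d_Y$ levels, the budget must grow by a factor of at most $d_X-1$ and at most $\max\{1,(d_Y-1)/2\}$. Each factor is sharp. Over all outcome scales, the worst-case joint budget has order $\log(1+2\epsilon d_X\log d_X)/(2\log d_X)$, and this expression is asymptotically exact outside one transition window. Finally, we show that once treatment effects are limited to one level, three arms can require a joint budget of $1/3$ however small $\epsilon$ is.

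## 1 INTRODUCTION

**Table 1:** Worst-case budget needed jointly when each term is compatible with the data at budget $\epsilon$.

| Research | Terms | Setting | Joint budget |
|---|---|---|---|
| Makarov (1982); Rüschendorf (1982) | $Y_0\le Y_1$ | Two arms | $\epsilon$ |
| Kleinberg and Tardos (2002); Angel and Spinka (2019) | $Y_t=Y_s$ | All pairs | At most $2\epsilon$ |
| This paper | $Y_t\le Y_s$ | Any graph $A$ | Sharp factor $\kappa(A)$ |
| This paper | $Y_t\le Y_s$ | All pairs, fixed $d_Y$ | Sharp factor $\max\{1,(d_Y-1)/2\}$ |
| This paper | $Y_t\le Y_s$ | All pairs, any $d_Y$ | Order $\frac{\log(1+2\epsilon d_X\log d_X)}{2\log d_X}$ |
| This paper | $0\le Y_s-Y_t\le1$ | All pairs, $d_X\ge3$ | At least $1/3$ |

Experiments reveal the distribution of each potential outcome (PO) $Y_x$, but many causal questions concern their joint distribution. Monotonicity assumptions (MAs) restrict that distribution. Manski (1997) assumed $Y_0\le\dots\le Y_{d_X-1}$. Zhang et al. (2025) introduced the monotonic incremental treatment effect (MITE) assumption $0\le Y_1-Y_0\le1$. Mueller and Pearl (2023) allowed monotonicity to fail for a small fraction of subjects.

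Hashimoto et al. (2026) combined these MAs in a framework that imposes several terms at once, each with its own probability limit. They compute sharp bounds by linear programming (LP), and advise revising the assumptions if the LP is infeasible. This raises a question specific to their multi-term MAs: if no individual term conflicts with the data, how large a revision can still be necessary?

For one term, compatibility follows from the classical two-marginal bounds (Makarov, 1982; Rüschendorf, 1982; Lu et al., 2018). Terms forming a tree can be glued together (Vorob'ev, 1962). Monotonicity terms with zero budgets can all be satisfied by using a common quantile, although this can fail for partially ordered outcomes (Fill and Machida, 2001). Recently, Koch and Imai (2026) obtained the sharp testable implications of almost-sure restrictions that identify the joint distribution. These results do not cover positive budgets on overlapping pairs that form cycles.

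The closest result we know concerns equality. Any finite family of distributions has a coupling in which every pair disagrees with at most twice the smallest possible probability (Kleinberg and Tardos, 2002; Angel and Spinka, 2019).

In this paper, we show that order admits no such universal constant, and we determine what replaces it. We first treat arbitrary sets of pairwise terms and arbitrary budgets. We then obtain the sharp dependence on the numbers of outcome levels and treatment levels. Finally, we classify the effect of increment limits. Table 1 summarizes the results.

## 2 MOTIVATING EXAMPLE

**Dataset.** Consider a hypothetical trial with three doses and a five-point outcome.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\mathbb P(Y_0=j)$ | 0.20 | 0.20 | 0.20 | 0.20 | 0.20 |
| $\mathbb P(Y_1=j)$ | 0.25 | 0.10 | 0.30 | 0.10 | 0.25 |
| $\mathbb P(Y_2=j)$ | 0.20 | 0.20 | 0.20 | 0.20 | 0.20 |

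**Assumptions.** A researcher proposes the following:

> "*For any two doses, the higher dose is worse for at most 5% of subjects.*"

Each of the three comparisons is compatible with the data. Doses 0 and 2 are even compatible with no harm at all. Nevertheless, the data refute the statement.

To see this, write $F_x(j)=\mathbb P(Y_x\le j)$ and note that
$$F_s(j)-F_t(j)=\mathbb P(Y_s\le j<Y_t)-\mathbb P(Y_t\le j<Y_s).\tag{1}$$
Suppose that $E_1=\{Y_0>Y_1\}$ and $E_2=\{Y_1>Y_2\}$ each have probability at most $0.05$.

- At $j=0,2$ we have $F_1(j)-F_0(j)=0.05$. Thus $\mathbb P(E_1)=0.05$, and $Y_0\ge3$, $Y_1=0$ on $E_1$. Also $\mathbb P(Y_0\le2<Y_1)=0$.
- At $j=1,3$ we have $F_2(j)-F_1(j)=0.05$. Thus $\mathbb P(E_2)=0.05$, and $Y_1=4$, $Y_2\le1$ on $E_2$. Also $\mathbb P(Y_1\le1<Y_2)=0$.

The two events are disjoint, and $Y_0\ge3$, $Y_2\le1$ holds on both. Hence $\mathbb P(Y_0>Y_2)\ge0.10$.

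## 3 NOTATIONS AND BACKGROUND

We write $[d]=\{0,\dots,d-1\}$ and $v_+=\max\{v,0\}$. Logarithms are natural unless a base is shown. We abbreviate
$$n=d_X\ge2,\qquad K=d_Y-1\ge1,$$
so that the arms are indexed by $[n]$ and the outcome lies in $\{0,\dots,K\}$.

**Data and Compatibility.** The data are the marginal distribution functions $F=(F_x)_{x\in[n]}$. A *coupling* is a joint distribution of the POs with these marginals. An MA is *compatible* with $F$ if some coupling satisfies it. It is *termwise compatible* if each of its terms is compatible on its own.

Compatibility is exactly the feasibility of the LP of Hashimoto et al. (2026) for experimental data. The same holds for observational data under exogeneity and positivity, with $F_x(j)=\mathbb P(Y\le j\mid X=x)$, because any coupling can be extended by drawing $X$ independently.

**Assumptions in Previous Works.** Both MAs below are instances of Assumption 11 of Hashimoto et al. (2026). Let $A$ be a nonempty set of ordered pairs of distinct arms, viewed as the arcs of a directed graph.

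**Assumption 1** (Pairwise Probability-limited Monotonicity, $\mathrm M(A,\boldsymbol\epsilon)$). *For every $(t,s)\in A$, $\ \mathbb P(Y_t\le Y_s)\ge1-\epsilon_{ts}$.*

**Assumption 2** (Pairwise Probability-limited and Increment-limited Monotonicity). *For every $t<s$, $\ \mathbb P(\underline D\le Y_s-Y_t\le\overline D)\ge1-\epsilon$.*

We call $\epsilon_{ts}$ and $\epsilon$ the *budgets*. By the classical two-marginal bound, the least possible value of $\mathbb P(Y_t>Y_s)$ is
$$\delta_{ts}(F)=\max_{0\le j\le K}\{F_s(j)-F_t(j)\}.$$
This also follows from Eq. (1) and Lemma 1 below. Thus $\mathrm M(A,\boldsymbol\epsilon)$ is termwise compatible if and only if $\delta_{ts}(F)\le\epsilon_{ts}$ on every arc.

## 4 COMPATIBILITY FOR GENERAL SETS OF TERMS

**Rotated Ranks.** For $u\in[0,1)$, let $Q_x(u)=\#\{j\in[K]:F_x(j)\le u\}$. Then
$$Q_x(u)\le j\iff u<F_x(j).\tag{2}$$
Any random variables $U_x$ that are each uniform on $[0,1)$ define a coupling $Y_x=Q_x(U_x)$. We call them *ranks*. Given real shifts $h_x$ and one uniform variable $U$, the *rotated ranks* are $U_x=(U+h_x)\bmod1$.

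**Lemma 1.** *Under rotated ranks, with $d=h_s-h_t$,*
$$\mathbb P(Y_t>Y_s)\le d_++\sum_{j\in[K]}\big(F_s(j)-F_t(j)-d\big)_+.$$

**A Cycle Condition.** Let $\epsilon^*_{ts}$ be the least total budget along a directed path from $t$ to $s$. A closed walk $\Gamma$ may traverse arcs in either direction. Let $\Gamma^+$ and $\Gamma^-$ be its forward and backward arcs, counted with multiplicity.

**Theorem 1** (Valid Enlargements). *For $\boldsymbol\epsilon,\boldsymbol\eta\in[0,\infty)^A$, the following are equivalent.*

*(a) For every $\lambda>0$, every $d_Y$, and all data, termwise compatibility of $\mathrm M(A,\lambda\boldsymbol\epsilon)$ implies compatibility of $\mathrm M(A,\lambda\boldsymbol\eta)$.*

*(b) There are real numbers $h_x$ with $\epsilon^*_{ts}\le h_s-h_t\le\eta_{ts}$ for all $(t,s)\in A$.*

*(c) Every closed walk satisfies $\sum_{\Gamma^+}\epsilon^*_{ts}\le\sum_{\Gamma^-}\eta_{ts}$.*

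Thus, whenever an enlargement is valid in the sense of (a), a rotation chosen without looking at the data achieves it.

**Corollary 1.** *Let $\kappa(A)$ be the least factor such that termwise compatibility at any common budget $\epsilon$ implies compatibility at $\kappa(A)\epsilon$. Then*
$$\kappa(A)=\sup_\Gamma\frac{|\Gamma^+|}{|\Gamma^-|},$$
*where $\Gamma$ ranges over nonempty closed walks. If $A$ consists of all pairs $t<s$, then $\kappa(A)=d_X-1$.*

**Remark.** Cycles need not cause any loss. In a factorial design whose arcs raise one factor by one level, take $h_x$ to be the sum of the factor levels. This gives $\kappa(A)=1$.

**Remark.** Suppose that no budget can be tightened by adding others along a path, so that $\epsilon^*_{ts}=\epsilon_{ts}$ on $A$. Taking $\boldsymbol\eta=\boldsymbol\epsilon$ shows that termwise checking suffices at every scale if and only if the budgets are additive, meaning $\epsilon_{ts}=h_s-h_t$. Budgets proportional to the dose difference have this property.

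## 5 COMPATIBILITY FOR ALL PAIRS OF TREATMENT LEVELS

In this section, all pairs $t<s$ share one budget. The least termwise budget and the least joint budget are
$$\delta(F)=\max_{t<s}\delta_{ts}(F),\qquad H(F)=\min_{\text{couplings}}\ \max_{t<s}\mathbb P(Y_t>Y_s).$$
Equivalently, $H(F)$ is the sharp lower bound on the largest harm rate among all dose increases, whereas $\delta(F)$ is the bound obtained by analyzing each pair separately.

### 5.1 Dependence on the Number of Outcome Levels

**Theorem 2** (Sharp Factor in $d_Y$). *For any number of arms,*
$$\delta(F)\le H(F)\le\max\Big\{1,\frac{d_Y-1}{2}\Big\}\,\delta(F).$$
*For every $d_Y$, no smaller factor is valid for all $d_X$.*

For outcomes with at most three levels, termwise checking at a common budget is therefore exact. For a five-point outcome, doubling the budget always suffices. The proof uses explicit shifts that depend on the data.

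### 5.2 Dependence on the Number of Treatment Levels

For fine outcome scales and many doses, both linear factors can give vacuous budgets. We therefore study
$$H^*(n,\epsilon)=\sup\{H(F):F\text{ has }n\text{ arms and any }d_Y,\ \delta(F)\le\epsilon\}.$$

**Theorem 3** (Worst-case Joint Budget). *Let*
$$\Psi(n,\epsilon)=\frac{\log(1+2\epsilon n\log n)}{2\log n}.$$

*(1) There are absolute constants $c_1,c_2>0$ such that $c_1\Psi\le H^*\le c_2\Psi$ for all $n\ge2$ and $0<\epsilon\le1$.*

*(2) If $n\to\infty$, $\epsilon\to0$, and $\epsilon n\log n$ tends to either $0$ or $\infty$, then $H^*/\Psi\to1$.*

In particular,
$$H^*(n,\epsilon)\sim\begin{cases}n\epsilon&\text{if }\epsilon=o\big(1/(n\log n)\big),\\[3pt]\dfrac{\log\log n}{2\log n}&\text{if }\epsilon=1/n,\\[8pt]\dfrac{1-\alpha}{2}&\text{if }\epsilon=n^{-\alpha},\ 0<\alpha<1.\end{cases}$$
At $\epsilon=1/n$, the budget from Corollary 1 approaches one, yet a vanishing budget suffices. At $\epsilon=n^{-1/2}$, every pair is compatible with vanishing harm, yet the data can prove that some dose increase harms a fraction $1/4-o(1)$ of the population.

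**Extremal Data.** The lower bounds in Theorems 2 and 3 come from one family. For $K\ge2$, define the *parity data* by
$$\mathbb P(Y_x=j)=\frac{w_j}{K}\,\mathbb I(j\equiv x\bmod2),\qquad w_0=w_K=1,\quad w_1=\dots=w_{K-1}=2.\tag{3}$$
For $j\in[K]$, $F_x(j)$ equals $(j+1)/K$ if $j\equiv x\pmod 2$ and $j/K$ otherwise. Hence $\delta(F)=1/K$.

**Remark.** Checking a bounded number of arms at a time does not solve the problem. By Corollary 1, any $k$ arms of the parity data are compatible at budget $(k-1)/K$. As $n\to\infty$, all arms together need a budget of at least $1/2-o(1)$, by Lemma 3 in Appendix B.

## 6 COMPATIBILITY WITH INCREMENT LIMITS

Let $\underline D\le0\le\overline D$ be integers or infinite, with at least one finite. Define $H^*_{\underline D,\overline D}(n,\epsilon)$ as above, using the terms of Assumption 2. It is the supremum of the least joint budget over all data that are termwise compatible at $\epsilon$.

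**Theorem 4** (Classification of Increment Limits). *Let $n\ge3$ and $0<\epsilon\le1$.*

*(1) If $\underline D=\overline D=0$, then $H^*_{\underline D,\overline D}(n,\epsilon)\le2\epsilon$.*

*(2) If one limit is infinite, Theorem 3 holds with $H^*_{\underline D,\overline D}$ in place of $H^*$.*

*(3) In every other case, $H^*_{\underline D,\overline D}(n,\epsilon)\ge1/3$. There are termwise compatible data for which the three terms on arms $0,1,2$ hold together with probability zero in every coupling. For $n=3$, we also have $H^*_{\underline D,\overline D}(3,\epsilon)\le(1+2\epsilon)/3$.*

Part (1) is the known result for equality, included to complete the classification. Part (3) covers the discrete-treatment MITE assumption that Hashimoto et al. (2026) use for identification. Each of its pairwise terms can be attainable for 99% of subjects while the assumption itself can hold for none.

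## 7 APPLICATION TO PREVIOUSLY STUDIED DESIGNS

The following consequences use only the dimensions of the designs in Hashimoto et al. (2026).

**Experimental Data.** Their class-size analysis has $d_X=3$ and $d_Y=4$. Its assumption (A4) forms a path, so termwise checking is exact. If the remaining comparison is added and all three terms pass at 5%, Theorem 2 guarantees a feasible LP at 7.5%.

**Observational Data.** Their study-time analysis has $d_X=4$ and $d_Y=3$. Under exogeneity, all six comparisons can be imposed at a common budget, and the LP is feasible exactly when each comparison is.

## 8 CONCLUSION

We have determined how far termwise compatibility is from joint compatibility for pairwise probability-limited MAs. Additive budgets can always be checked one term at a time. A common budget on all pairs can be checked in this way for up to three outcome levels, and Theorems 2 and 3 give the worst-case loss beyond that.

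Two constants remain undetermined. When $\epsilon n\log n$ stays bounded away from zero and infinity, Theorem 3 gives only the order of $H^*$. Each linear factor is sharp when the other dimension is unrestricted, but we do not know the best factor for every fixed pair $(d_X,d_Y)$. Our results concern population distributions and do not cover the combination of experimental and confounded observational data.

# Appendix

## A RESULTS AND TECHNIQUES FROM PREVIOUS WORKS

We use two results without proof.

**(Potentials.)** A finite system of inequalities $h_v-h_u\le c_{uv}$ is solvable if and only if the directed graph with arc lengths $c_{uv}$ has no closed walk of negative length (Schrijver, 2003, Chapter 8).

**(Couplings for Equality.)** Finitely many distributions on a finite set have a coupling in which $\mathbb P(Y_t\ne Y_s)$ is at most twice the total variation distance between the two marginals, for all pairs (Kleinberg and Tardos, 2002; Angel and Spinka, 2019).

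The proofs also adapt the following ideas.

- Cyclically shifted ranks are the classical extremal coupling for two marginals. The cycle ratio in Corollary 1 appears in the coloring theorem of Minty (1962).
- Lemma 2 adapts the estimate behind the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970; Mathias, 1993). Høyer et al. (2002) used the weights $1/(s-t)$ for ordered search. Our version depends on a first moment instead of the number of levels, which is needed for Theorem 3.
- The bisection in Lemma 3 follows the monotonicity tester of Ergün et al. (2000).
- Lemma 4 combines the digit deletion of Valiant (1977) with random labels, as used for monotone paths by Reiher et al. (2025). Their path density $(k-1)/(2k)$ is a combinatorial counterpart of our limit $1/2$ for a fixed number of levels.

## B PROOFS

### B.1 General Sets of Terms

**Proof of Lemma 1.** We have $U_s=(U_t+d)\bmod1$. The event $U_t+d\ge1$ has probability at most $d_+$. Outside this event, $U_s\ge U_t+d$, since $v\bmod1\ge v$ for $v<1$.

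If also $Y_t>Y_s$, then $j=Y_s$ lies in $[K]$, and Eq. (2) gives $U_t\ge F_t(j)$ and $U_s<F_s(j)$. Hence $U_t\in[F_t(j),F_s(j)-d)$. Summing the lengths of these intervals proves the lemma. ∎

**Proof of Theorem 1.** Conditions (b) and (c) are equivalent by the result on potentials, applied to $h_s-h_t\le\eta_{ts}$ and $h_t-h_s\le-\epsilon^*_{ts}$.

*(b) implies (a).* Summing the termwise inequalities along a shortest path gives
$$F_s(j)-F_t(j)\le\lambda\epsilon^*_{ts}\le\lambda(h_s-h_t)$$
for every arc and every $j$. With shifts $\lambda h_x$, the sum in Lemma 1 vanishes. Thus $\mathbb P(Y_t>Y_s)\le\lambda(h_s-h_t)\le\lambda\eta_{ts}$.

*(a) implies (b).* Let $\mu=\max_A\epsilon_{ts}$ and $\sigma=\sum_A\eta_{ts}$. If $\mu=0$, take $h=0$. Otherwise put $\rho(u,x)=\min\{\epsilon^*_{ux},\mu\}$, where $\epsilon^*_{uu}=0$ and $\epsilon^*_{ux}=\infty$ if there is no path. For every arc $(t,s)$ and every arm $u$,
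$$\rho(u,s)-\rho(u,t)\le\epsilon_{ts},\qquad\rho(t,s)-\rho(t,t)=\epsilon^*_{ts}.\tag{4}$$

Fix a positive integer $R$. Set $K=Rn$ and $\lambda=1/(\mu K)$, and define
$$F_x(j)=\lambda\{\mu j+\rho(j\bmod n,\,x)\}\quad(j\in[K]),\qquad F_x(K)=1.$$
These are distribution functions because $j/K\le F_x(j)\le(j+1)/K$. By Eq. (4), $\mathrm M(A,\lambda\boldsymbol\epsilon)$ is termwise compatible. By (a), some coupling satisfies $\mathrm M(A,\lambda\boldsymbol\eta)$.

Let $V$ be the event that $Y_t>Y_s$ for at least one arc, and put
$$G_x(j)=\mathbb P(V,\ Y_x\le j)/\lambda.$$
Each $G_x$ is nondecreasing with values in $[0,\sigma]$. For every arc,
$$\frac{F_s(j)-F_t(j)}{\lambda}\le G_s(j)-G_t(j)\le\eta_{ts}.\tag{5}$$
The first inequality holds because, outside $V$, $Y_s\le j$ implies $Y_t\le j$. The second holds because $\lambda\{G_s(j)-G_t(j)\}\le\mathbb P(Y_s\le j<Y_t)$. By Eq. (4), the left side of Eq. (5) equals $\epsilon^*_{ts}$ when $j\equiv t\pmod n$.

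The function $\sum_xG_x$ increases by at most $n\sigma$ in total. Hence, on one of the $R$ blocks $\{rn,\dots,rn+n-1\}$, every $G_x$ increases by at most $n\sigma/R$. Put $h_x=G_x(rn)$ for this block. Eq. (5) at $j=rn+t$ and at $j=rn$ gives
$$\epsilon^*_{ts}-n\sigma/R\le h_s-h_t\le\eta_{ts}.$$
These vectors $h$ lie in the compact set $[0,\sigma]^n$. Any limit point as $R\to\infty$ satisfies (b). ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\epsilon_{ts}=1$ and $\eta_{ts}=\kappa$ on every arc. Then $\epsilon^*_{ts}=1$ on arcs, and (c) gives the formula. For all pairs $t<s$, condition (b) forces $\kappa\ge h_{n-1}-h_0\ge n-1$, and $h_x=x$ attains this value. ∎

### B.2 Lower Bounds for the Parity Data

Let $a_{ts}=1/(s-t)$ when $s-t$ is odd, and $a_{ts}=0$ otherwise.

**Lemma 2.** *Let $Y_0,\dots,Y_{n-1}$ be bounded integer-valued random variables. Suppose that $M\ge1$ and $\mathbb E|Y_x-Y_0|\le M$ for all $x$. Then*
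$$\sum_{t<s}a_{ts}\,\mathbb E\,\mathrm{sgn}(Y_s-Y_t)\le\frac n2\{2+\log(4\pi M)\}.$$

*Proof.* We first record a form of Hilbert's inequality. For a real vector $v$, put $\hat v(\phi)=\sum_xv_xe^{ix\phi}$, so that $\int_0^\pi|\hat v|^2\,d\phi=\pi\|v\|^2$. Since $a_{ts}=\frac12\int_0^\pi\sin((s-t)\phi)\,d\phi$, the Cauchy–Schwarz inequality gives, for real $v,w$,
$$\sum_{t,s}a_{ts}v_sw_t=\frac12\int_0^\pi\mathrm{Im}\big(\hat v\,\overline{\hat w}\big)\,d\phi\le\frac\pi2\|v\|\|w\|.\tag{6}$$

Fix $\theta\in(0,\pi)$. Take $v_x=\sin(\theta(Y_x-Y_0))$ and $w_x=\cos(\theta(Y_x-Y_0))$. As $a_{st}=-a_{ts}$,
$$S(\theta):=\sum_{t<s}a_{ts}\sin(\theta(Y_s-Y_t))=\sum_{t,s}a_{ts}v_sw_t.$$
The identity $\|v\|^2+\|w\|^2=n$ gives $\|v\|\|w\|\le n/2$. The inequality $\sin^2y\le|y|$ gives $\mathbb E\|v\|^2\le n\theta M$, and hence $\mathbb E(\|v\|\|w\|)\le n\sqrt{\theta M}$. By Eq. (6),
$$\mathbb E S(\theta)\le\frac{\pi n}{4}\min\{1,2\sqrt{\theta M}\}.\tag{7}$$

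For every integer $r$,
$$\mathrm{sgn}(r)=\frac1\pi\int_0^\pi\sin(r\theta)\cot(\theta/2)\,d\theta.$$
Indeed, for $r\ge1$ the integrand equals $1+2\sum_{k=1}^{r-1}\cos(k\theta)+\cos(r\theta)$, and both sides are odd in $r$. Since $0\le\cot(\theta/2)\le2/\theta$, Eq. (7) bounds the sum in the lemma by
$$\frac n2\int_0^\pi\min\{1,2\sqrt{\theta M}\}\,\frac{d\theta}{\theta}.$$
Splitting the integral at $\theta=1/(4M)$ gives $\frac n2\{2+\log(4\pi M)\}$. ∎

**Lemma 3.** *For the parity data in Eq. (3), $H=H(F)$ satisfies*
$$n^{1-2H}\le4\pi e^3K.\tag{8}$$
*If $K$ is even, it also satisfies*
$$n^{1-2H}\le8\pi e^3KH,\tag{9}$$
$$KH\ge(n-1)\big(1-2\lceil\log_2n\rceil H\big).\tag{10}$$

*Proof.* Take a coupling that attains $H$. When $t<s$ and $s-t$ is odd, $Y_s\ne Y_t$, so $\mathbb E\,\mathrm{sgn}(Y_s-Y_t)\ge1-2H$. Since $(n-r)/r$ decreases in $r$,
$$\sum_{t<s}a_{ts}=\sum_{1\le r<n,\ r\text{ odd}}\frac{n-r}{r}\ge\frac12\int_1^n\frac{n-r}{r}\,dr\ge\frac n2(\log n-1).$$
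If $H\le1/2$, Lemma 2 therefore gives $(1-2H)\log n\le3+\log(4\pi M)$ for any $M$ satisfying its hypotheses. That is,
$$n^{1-2H}\le4\pi e^3M.$$
This inequality is trivial if $H>1/2$. Taking $M=K$ proves Eq. (8).

Now let $K$ be even. Every marginal is symmetric about $K/2$, so all means agree. For $x>0$,
$$\mathbb E(Y_x-Y_0)_+=\mathbb E(Y_0-Y_x)_+\le K\,\mathbb P(Y_0>Y_x)\le KH.\tag{11}$$
We may thus take $M=2KH$, which is at least $2$ because $H\ge\delta(F)=1/K$. This proves Eq. (9).

For $n=2$, Eq. (10) follows from $KH\ge1$. For $n\ge3$, bisect $[0,n-1]$ recursively, splitting $[p,q]$ at $c=\lfloor(p+q)/2\rfloor$ whenever $q-p\ge2$. The resulting tree has $n-1$ unit intervals as leaves. Each leaf has at most $\lceil\log_2n\rceil$ proper ancestors.

Call a split interval *ordered* if $Y_p\le Y_c\le Y_q$. Define $N[p,q]=1$ for a leaf. For a split interval, define $N[p,q]=N[p,c]+N[c,q]$ if it is ordered, and $N[p,q]=0$ otherwise.

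We claim that $Y_p\le Y_q$ implies $Y_q-Y_p\ge N[p,q]$. For a leaf this holds by parity. For an ordered interval it follows by induction, and for any other interval it is trivial. Also, $N[0,n-1]>0$ implies $Y_0\le Y_{n-1}$. Therefore
$$(Y_{n-1}-Y_0)_+\ge N[0,n-1].$$
The right side counts the leaves whose proper ancestors are all ordered. Each split interval fails to be ordered with probability at most $2H$. Taking expectations and using the union bound and Eq. (11) proves Eq. (10). ∎

### B.3 The Number of Outcome Levels

**Proof of Theorem 2.** The bound $H(F)\ge\delta(F)$ follows from Eq. (1). Write $\delta=\delta(F)$. If $K=1$ or $\delta=0$, Lemma 1 with zero shifts gives $H(F)\le\delta$.

Assume $K\ge2$ and $\delta>0$. Write $K=q+p$ with $q$ even and $p\in\{0,1\}$. Define
$$\xi_x(j)=F_x(j)-\min_{t\le x}F_t(j)\in[0,\delta],\qquad h_x=\frac1q\sum_{j\in[K]}\xi_x(j).$$
Fix $t<s$ and put $z_j=\{\xi_s(j)-\xi_t(j)\}/\delta\in[-1,1]$. The running minimum is nonincreasing in $x$, so $F_s(j)-F_t(j)\le\delta z_j$. Lemma 1 gives $\mathbb P(Y_t>Y_s)\le\delta\,\Phi(z)$, where
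$$\Phi(z)=d_++\sum_{j\in[K]}(z_j-d)_+,\qquad d=\frac1q\sum_{j\in[K]}z_j.$$

The function $\Phi$ is convex, so it suffices to prove $\Phi\le K/2$ on $\{-1,1\}^K$. At such a point, let $r=\sum_jz_j=qd$. Exactly $(K+r)/2$ coordinates equal $1$, and $p+r$ is even.

If $|r|\le q$, then $|d|\le1$ and
$$\Phi(z)=d_++\frac{K+r}{2}(1-d)=\frac K2+d_+-\frac d2(p+r).$$
For $r>0$ we have $p+r\ge2$. For $r<0$ we have $p+r\le0$. For $r=0$ we have $d=0$. In each case $\Phi(z)\le K/2$.

If $|r|>q$, then $K\ge3$ is odd and all coordinates agree. For either sign, $\Phi(z)=K/(K-1)\le K/2$. This proves the upper bound.

For sharpness, the factor $1$ cannot be reduced when $K=1$. For fixed $K\ge2$, the parity data have $\delta(F)=1/K$, and Eq. (8) gives
$$H(F)\ge\frac12-\frac{\log(4\pi e^3K)}{2\log n}.$$
Hence $H(F)/\delta(F)\to K/2$ as $n\to\infty$. ∎

### B.4 The Number of Treatment Levels

Suppose that $\delta(F)\le\epsilon$ and $t<s$. For any ranks, Eq. (2) with $j=Y_s$ shows that
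$$Y_t>Y_s\ \Longrightarrow\ U_s<F_s(j)\le F_t(j)+\epsilon\le U_t+\epsilon.$$
Therefore $H^*(n,\epsilon)\le\beta$, where
$$\beta=\beta(n,\epsilon)=\inf_{\text{ranks}}\ \max_{t<s}\mathbb P(U_s<U_t+\epsilon).$$

**Lemma 4.** *We have $\beta\le(n-1)\epsilon$. For all integers $b>m\ge1$ and $k\ge0$, we also have*
$$\beta\le\Big(1+\frac1m\Big)\frac{k\log b}{2\log n}+\epsilon bn\Big(\frac mb\Big)^k+\epsilon.\tag{12}$$

*Proof.* Under rotated ranks with $h_s-h_t\ge\epsilon$, the event $U_s<U_t+\epsilon$ requires $U_t+h_s-h_t\ge1$. Thus
$$\mathbb P(U_s<U_t+\epsilon)\le h_s-h_t.\tag{13}$$
Taking $h_x=\epsilon x$ proves the first bound.

Let $\ell=\lceil\log_bn\rceil$. Independent ranks give $\beta\le1/2+\epsilon$, which implies Eq. (12) when $k>\ell$. Assume $k\le\ell$.

Write each arm $x$ as a word of $\ell$ digits in base $b$, most significant first. Choose a uniformly random set $I$ of $k$ positions and, independently, a uniformly random map $f:[b]\to[m]$. In every word, replace the digit $x_i$ by $f(x_i)$ at each position $i\in I$.

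Given $I$, the possible new words number $T=b^{\ell-k}m^k\le bn(m/b)^k$. List them in lexicographic order, and let $r_x\in[T]$ be the position of the word for arm $x$. Conditionally on $(I,f)$, use rotated ranks with $h_x=\epsilon r_x$. Each rank remains uniform.

Fix $t<s$, and let $i$ be the first position where their original digits differ, so that $t_i<s_i$. The new words agree before position $i$. Hence $r_s>r_t$ unless $i\in I$ and $f(s_i)\le f(t_i)$. This exception has probability
$$\frac k\ell\cdot\frac12\Big(1+\frac1m\Big).$$
Outside the exception, Eq. (13) bounds the conditional probability of $U_s<U_t+\epsilon$ by $\epsilon T$. Since $\ell\ge\log n/\log b$, Eq. (12) follows. ∎

**Proof of Theorem 3.** Put $z=\epsilon n\log n$ and $L=\log(1+2z)$, so that $\Psi=L/(2\log n)$. We have $\Psi\le n\epsilon$ always, $\Psi\ge n\epsilon/2$ for $z\le1$, and $\Psi\sim n\epsilon$ as $z\to0$.

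*Upper bounds.* The inequality $\beta\le n\epsilon$ proves the upper bound in (1) for $z\le1$ and the upper bound in (2) for $z\to0$.

For $z\ge1$, take $k=\lceil L/\log(b/m)\rceil$ in Eq. (12). Then $(m/b)^k\le1/(1+2z)$, so
$$2\beta\log n\le\gamma L+2\log b+b+2\epsilon\log n,\qquad\gamma=\Big(1+\frac1m\Big)\frac{\log b}{\log(b/m)}.$$
If $\epsilon\le n^{-1/2}$, then $\epsilon\log n\le1$. Otherwise $2z\ge\sqrt n$, so $\log n\le2L$. In both cases $\epsilon\log n\le1+2\epsilon L$. Hence
$$\frac{H^*}{\Psi}\le\frac\beta\Psi\le\gamma+4\epsilon+\frac{2\log b+b+2}{L}.$$
Since $L\ge\log3$, the choice $(b,m)=(2,1)$ completes the upper bound in (1). If $z\to\infty$ and $\epsilon\to0$, the limit superior is at most $\gamma$ for every fixed $b>m$. Choosing $m$ large and then $b$ large makes $\gamma$ arbitrarily close to $1$.

*Lower bounds.* Let $K$ be the least even integer with $K\ge1/\epsilon$. Then $K\epsilon\le1+2\epsilon\le3$. The parity data have $\delta(F)\le\epsilon$, so $H^*\ge H:=H(F)$.

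Eq. (10) and $\lceil\log_2n\rceil\le3\log n$ give
$$H\ge\frac{(n-1)\epsilon}{1+2\epsilon+6z}.\tag{14}$$
This proves the lower bound in (2) for $z\to0$.

Next put $u=2H\log n$, so that $H/\Psi=u/L$. Eq. (9) and $K\le3/\epsilon$ give
$$ue^u\ge\frac{z}{12\pi e^3}.$$
Consequently $u\ge(1-o(1))\log z$ as $z\to\infty$, with an error depending only on $z$. Since $L\sim\log z$, this proves the remaining lower bound in (2).

It also gives an absolute constant $z_0$ such that $H\ge\Psi/2$ whenever $z\ge z_0$. For $z\le z_0$, Eq. (14) gives $H\ge n\epsilon/(6+12z_0)\ge\Psi/(6+12z_0)$. This completes (1). ∎

### B.5 Increment Limits

**Proof of Theorem 4.**

(1) Termwise compatibility means that all pairwise total variation distances are at most $\epsilon$. Apply the coupling for equality in Appendix A.

(2) Reversing the outcome scale if necessary, assume $\overline D=\infty$ and $\underline D=-a$. Multiplying all outcomes by $a+1$ turns the event $Y_s\ge Y_t$ into the event $Y_s-Y_t\ge-a$. Hence $H^*_{\underline D,\overline D}\ge H^*$.

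For the upper bound, termwise compatibility gives $F_s(j)-F_t(j+a)\le\epsilon$, because this difference is at most $\mathbb P(Y_s\le j,\ Y_t>j+a)$ in every coupling. If $Y_s-Y_t<-a$, Eq. (2) with $j=Y_s$ gives
$$U_s<F_s(j)\le F_t(j+a)+\epsilon\le U_t+\epsilon.$$
Thus $H^*_{\underline D,\overline D}\le\beta$. The upper bounds in Theorem 3 were proved for $\beta$, so the claim follows.

(3) Let $c=\max\{-\underline D,\overline D\}\ge1$ and $R=\lceil1/\epsilon\rceil$. Set $g=3$ if $-\underline D=\overline D$, and $g=2$ otherwise. Let $Y_x$ be uniform on
$$\{c\,(gi+(x\bmod g)):i\in[R]\}.$$

For each $t<s$ there is $\tau\in\{-1,0,1\}$ with $\tau\equiv s-t\pmod g$ and $\tau c\in[\underline D,\overline D]$. If $s\equiv t\pmod g$, take $\tau=0$. Otherwise, for $g=3$ one sign satisfies the congruence and both satisfy the range condition. For $g=2$ both signs satisfy the congruence and one satisfies the range condition.

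The variables $Y_t+\tau c$ and $Y_s$ are then uniform on $R$-point sets with at least $R-1$ common points. They can be made equal with probability at least $1-1/R\ge1-\epsilon$. Hence every term is compatible.

Now consider any coupling. If $g=3$, then $Y_0,Y_1,Y_2$ are distinct multiples of $c$, so two of them differ by at least $2c$.

If $g=2$, both $Y_1-Y_0$ and $Y_2-Y_1$ are odd multiples of $c$, and $[\underline D,\overline D]$ contains exactly one such number. If both differences lie in this interval, they are equal, and so $|Y_2-Y_0|=2c$.

In either case, at least one of the three terms fails for almost every subject. Some term therefore fails with probability at least $1/3$.

Finally, let $n=3$ and take any termwise compatible data. Any two terms share one arm. Their two couplings can be joined by making the other arms conditionally independent given the shared one. In the equal mixture of the three resulting couplings, each term fails with probability at most $(1+2\epsilon)/3$. ∎
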